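# Clipping for the Long Run: the Dynamics of Clipped SGD over Exponential Time Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares problems of large intrinsic dimension $d$, the risk of clipped SGD follows a diffusion and a deterministic equation. The known error bound grows exponentially with the training time $T=n/d$, so it is informative for only $O(d\log d)$ steps, and it requires subgaussian noise. We prove that the error is at most $Ce^{CV}\sqrt{(u+\log T)/d}$ with probability $1-e^{-u}$, where $V$ is the total variation of the learning rate and clipping schedules. For the usual schedules, this covers exponentially many steps. The result allows any covariance spectrum, arbitrarily large learning rates, and noise without moments, under a nondegeneracy condition that cannot be dropped. We show that the rate is optimal and that the exponential dependence on $V$ is unavoidable.

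## 1 Introduction

Gradient clipping limits the influence of a single sample by passing its gradient through the map
$$\operatorname{clip}_c(z)=\min(1,c/\|z\|)\,z .$$
It is most useful when training is long, the noise is heavy-tailed, or the learning rate is aggressive.

Marshall, Xiao, Agarwala and Paquette (2024) showed that streaming clipped SGD (C-SGD) on least squares is approximated by a diffusion, clipped homogenized SGD (C-HSGD). For subgaussian noise, their Theorem 1 bounds the difference of the risks over $Td$ steps, with probability $1-e^{-u}$, by
$$Ce^{CT}\,\mathcal E(T)\,\frac{u\log d}{\sqrt d}.\tag{1}$$
Here $\mathcal E$ is a random exponential factor that is large when the risk is small. This bound is uninformative beyond $T\asymp\log d$, and it excludes the Cauchy noise used in their experiments. We establish the following.

- The bound (1) improves to $Ce^{CV}\sqrt{(u+\log T)/d}$, with no tail assumption, spectral gap or smallness condition on the learning rate (Sec. 3).
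- Without our nondegeneracy condition, the risk bound still improves to $Ce^{CT}\sqrt{u/d}$, for every noise distribution (Sec. 3).
- An inequality between the descent and variance terms, valid for every noise distribution, makes the deterministic dynamics stable at every learning rate (Sec. 4).
- The rate is optimal, and neither the factor $e^{CV}$ nor the nondegeneracy condition can be removed (Sec. 5).

**Related work:** Homogenized SGD and its Volterra equation were developed by Paquette et al. (2022), with streaming versions by Collins-Woodfin and Paquette (2023) and Collins-Woodfin et al. (2023). Ben Arous et al. (2022) and Fan and Wang (2026) give other high-dimensional limits on bounded time intervals.

Two works come closest to extending (1). Bombari et al. (2025) treat clipping with privacy noise. They obtain the error $O(\log^2 n/\sqrt n)$ for Gaussian label noise when $n/d$ converges to a constant. Xiao et al. (2024) treat signSGD with heavy-tailed noise, with an error exponential in $T$. Our Assumption 3(a) is modelled on their local smoothness condition. Mean-square equations for nonlinear updates also have a long history in adaptive filtering (Yousef and Sayed, 2001; Al-Naffouri and Sayed, 2003).

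We borrow two classical deterministic ideas. One is the comparison principle for completely monotone Volterra kernels (Clément and Nohel, 1981; Gripenberg et al., 1990). The other is that monotone dynamics control total variation, as in Crandall and Majda (1980). We prove the versions that we need.

## 2 Problem setup

Starting from a deterministic $\theta_0\in\mathbb R^{\mathfrak d}$, C-SGD uses a fresh i.i.d. sample at each step:
$$\theta_{k+1}=\theta_k-\frac{\eta(k/d)}{d}\operatorname{clip}_{c(k/d)\sqrt d}\big((\langle x_{k+1},\theta_k\rangle-y_{k+1})\,x_{k+1}\big).$$

**Assumption 1.** The samples satisfy $x\sim N(0,K)$ and $y=\langle x,\theta^*\rangle+\epsilon$, where $\epsilon$ is any real random variable independent of $x$. We normalize $\|K\|=1$ and call $d=\operatorname{Tr}K$ the intrinsic dimension.

**Assumption 2.** The schedules satisfy $0\le\eta\le\bar\eta<\infty$ and $0<c\le\bar c<\infty$. They are constant on each interval $[k/d,(k+1)/d)$.

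The last requirement is a convention, since the algorithm reads the schedules only on the grid. The remark in Appendix A.2 treats unsampled schedules. We write $V$ for the sum of the total variations of $\eta$ and $c$ on $[0,T]$.

**Definition 1.** The noiseless risk and the distance to optimality are
$$\mathcal R(\theta)=\tfrac12(\theta-\theta^*)^{\top}K(\theta-\theta^*),\qquad \mathcal D(\theta)=\|\theta-\theta^*\|^2 .$$

Let $(\lambda_i,\omega_i)$ be the eigenpairs of $K$. None of the dynamics below moves along $\ker K$, so we may assume that all $\lambda_i>0$.

## 3 Clipped homogenized SGD over long horizons

For $r\ge0$, let $\ell=\sqrt r Z-\epsilon$, where $Z\sim N(0,1)$ is independent of $\epsilon$. Set
$$\mu_c(r)=\mathbb P(|\ell|\le c),\qquad g_c(r)=\mathbb E\min(\ell^2,c^2).$$
At $r=2\mathcal R$, the function $\mu_c$ is the descent reduction factor of Marshall et al. Their variance reduction factor is $\nu_c=g_c/\mathbb E\ell^2$. We use $g_c$ because it needs no moments. The next definition is theirs.

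**Definition 2.** C-HSGD is the solution, with $\Theta_0=\theta_0$, of
$$\mathrm d\Theta_t=-\eta(t)\,\mu_{c(t)}(2\mathcal R(\Theta_t))\,K(\Theta_t-\theta^*)\,\mathrm dt+\eta(t)\sqrt{g_{c(t)}(2\mathcal R(\Theta_t))K/d}\;\mathrm dB_t .$$
For bounded measurable functions $p,q$ of time, let $m[p,q]$ solve
$$m_i'=\eta\lambda_i(-2p\,m_i+q/d),\qquad m_i(0)=\langle\theta_0-\theta^*,\omega_i\rangle^2,\tag{2}$$
and put $r[p,q]=\sum_i\lambda_im_i$. The *deterministic equivalent* is the solution with
$$p=\mu_{c(t)}(r_t),\qquad q=\eta(t)\, g_{c(t)}(r_t),\qquad r=r[p,q].$$
Its risk and distance are $R_t=r_t/2$ and $D_t=\sum_im_i(t)$.

**Assumption 3 (nondegeneracy).** We have $c\ge\underline c>0$, and one of the following holds.

(a) The noise is not almost surely zero, $\mathbb P(|\epsilon|\le\underline c)>0$, and $\epsilon$ has a Lipschitz density on a neighbourhood of $\pm[\underline c,\bar c]$.

(b) The noise is arbitrary, and $R_t\ge\underline R>0$ on $[0,T]$.

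Case (a) includes Gaussian, Laplace, Student-$t$ and Cauchy noise, centered or not. It permits atoms away from the thresholds, and it lets the risk tend to zero. Since $r'\ge-2\eta r+\eta^2g\operatorname{Tr}(K^2)/d$, case (b) holds for every nonzero noise when $R_0$, $\eta$ and $\operatorname{Tr}(K^2)/d$ are bounded below.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There is a constant $C$, depending only on $\bar\eta,\underline c,\bar c$, the law of $\epsilon$, an upper bound on $\mathcal R(\theta_0)$, and in case (b) on $\underline R$, with the following property. Let $T,u\ge1$, set*
$$\delta=\sqrt{\frac{u+\log T}{d}},\qquad N_T=\frac1d\sum_i\min(1,\lambda_iT),$$
*and assume $Ce^{CV}\delta\le1$. With probability at least $1-e^{-u}$, both $\vartheta_t=\theta_{\lfloor td\rfloor}$ and $\vartheta_t=\Theta_t$ satisfy*
$$\sup_{t\le T}|\mathcal R(\vartheta_t)-R_t|\le Ce^{CV}\delta,\qquad \sup_{t\le T}|\mathcal D(\vartheta_t)-D_t|\le Ce^{CV}(D_0+N_T)\,\delta .$$

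By the triangle inequality, the same bounds compare C-SGD with C-HSGD. A schedule with a bounded number of monotone pieces has $V=O(1)$ however long it runs. Examples are constant rates, warm-up followed by cosine decay, and step or polynomial decay.

For such schedules, the risk error is $O(d^{-1/2})$ on bounded horizons and $O(\sqrt{\log d/d})$ on polynomial horizons. It is $o(1)$ whenever $T=e^{o(d)}$. The factor $N_T\le\min(T,\mathfrak d/d)$ reflects the growth of $D_t$ itself as noise fills the flat directions.

Without Assumption 3, we still improve (1) throughout its original setting.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is $C=C(\bar\eta,\bar c,\mathcal R(\theta_0))$ such that, if $T,u\ge1$ and $\Delta:=Ce^{CT}\sqrt{u/d}\le1$, then with probability at least $1-e^{-u}$,*
$$\sup_{t\le T}|\mathcal R(\theta_{\lfloor td\rfloor})-\mathcal R(\Theta_t)|\le\Delta,$$
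$$\sup_{t\le T}|\mathcal D(\theta_{\lfloor td\rfloor})-\mathcal D(\Theta_t)|\le\Delta\Big(1+\int_0^T\frac{\eta(s)^2\sigma_*\,\mathrm ds}{\sqrt{\mathcal R(\theta_{\lfloor sd\rfloor})+\mathcal R(\Theta_s)}}\Big),$$
*where $\sigma_*^2=\mathbb E\min(\epsilon^2,\bar c^2)$.*

Thus $\mathcal E$ disappears from the risk bound, and only its logarithm remains in the distance bound. Both theorems are proved in Appendix A.

## 4 Stability analysis

When $\eta>2$, an unclipped step expands distances, so stability cannot come from a step-by-step contraction. We obtain it from the structure of the deterministic equation. The first ingredient concerns the ratio $h_c=g_c/\mu_c$ of the variance term to the descent term.

**Lemma 1.** *For every noise distribution and all $r,c>0$,*
$$\frac{r\,h_c'(r)}{h_c(r)}\le\frac12\Big(1+\frac{r\mu_c(r)^2}{g_c(r)}\Big)<1 .$$

*Proof.* Let $U=\{|\ell|\le c\}$, $\psi=\operatorname{clip}_c(\ell)$ and $\mu_2=\mathbb E[Z^2\mathbf 1_U]$. Stein's lemma gives $\mathbb E[Z\psi]=\sqrt r\mu$. Differentiating this identity and $g=\mathbb E\psi^2$ in $r$ gives
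$$r\mu'=\tfrac12(\mu_2-\mu),\qquad rg'=\sqrt r\,\mathbb E[Z\ell\mathbf 1_U].\tag{3}$$
Put $b=\mathbb E[\ell^2\mathbf 1_U]$. Since $g=b+c^2(1-\mu)$, we have $\mu g-b=(1-\mu)(c^2\mu-b)\ge0$. By Cauchy–Schwarz and AM–GM,
$$\frac{rg'}g\le\frac{\sqrt{r\mu_2b}}{g}\le\sqrt{\frac{\mu_2}{\mu}\cdot\frac{r\mu^2}{g}}\le\frac{\mu_2}{2\mu}+\frac{r\mu^2}{2g}.$$
Subtracting $r\mu'/\mu$ proves the first inequality. For the second, $r\mu^2=(\mathbb E Z\psi)^2<\mathbb E\psi^2$, because the bounded nonzero variable $\psi$ is not a multiple of $Z$. ∎

Constants below depend on the same quantities as in Theorem 1, unless stated otherwise.

**Lemma 2.** *Under Assumptions 1–3, there are constants $\delta_0,\kappa>0$ and a compact interval $J$, with the same dependence as $C$, such that:*

1. *every $r\ge0$ within $\delta_0$ of some $r_t$, $t\le T$, lies in $J$;*
2. *on $J\times[\underline c,\bar c]$, the functions $\mu$ and $g$ are $C$-Lipschitz in $(r,c)$ and at least $1/C$;*
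3. *$(r+\kappa)h_c'(r)\le h_c(r)$ for $0<r\in J$ and $c\in[\underline c,\bar c]$.*

The second ingredient concerns the kernel $\varphi(\tau)=d^{-1}\sum_i\lambda_i^2e^{-\lambda_i\tau}$, which is a probability density on $[0,\infty)$. For bounded measurable $a\ge0$, define
$$\mathcal K_ab\,(t)=\int_0^t\varphi\Big(\int_s^ta\Big)b(s)\,\mathrm ds,\qquad \mathcal A_af=\mathcal K_a(af).$$
Then $0\le\mathcal A_a1\le1$. If $p>0$ and $a=2\eta p$, solving (2) gives
$$r[p,q]=F+\mathcal A_a\Big(\frac q{2p}\Big),\qquad F(t)=\sum_i\lambda_im_i(0)e^{-\lambda_i\int_0^ta}.\tag{4}$$

**Lemma 3.** *There are $\beta\ge1$ and finitely many $\beta_j,\gamma_j>0$, depending only on $K$, such that $y=\mathcal K_ab$ solves*
$$\beta y'=b-a\Big[y+\sum_j\beta_j(y-y_j)\Big],\qquad y_j'=a\gamma_j(y-y_j),\qquad y(0)=y_j(0)=0.\tag{5}$$
*Consequently, if $y=\mathcal A_a(\alpha y+f)$ with $\alpha,f$ bounded and $f\ge0$, then $y\ge0$, whatever the sign of $\alpha$.*

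Together these give a stability estimate that involves neither the horizon nor the spectrum.

**Theorem 3.** *Under Assumptions 1–3, the deterministic equivalent has the following properties.*

*(i) The function $W(t)=\int_0^t\sum_i\lambda_i|m_i'|$ satisfies $W(T)\le C(1+V)$.*

*(ii) There is a constant $\delta_1\in(0,\delta_0]$ for which the following holds. Let $\hat q\ge0$, $\hat r=r[\hat p,\hat q]$ and $T_*\le T$. Suppose that on $[0,T_*)$,*
$$|\hat r-r|\le\delta_1,\qquad |\hat p-\mu_c(\hat r)|+|\hat q-\eta g_c(\hat r)|\le\Delta\le\delta_1 .$$
*Then $|\hat r-r|\le Ce^{CV}\Delta$ on $[0,T_*]$.*

Lemmas 2 and 3 and Theorem 3 are proved in Appendix B.

**Corollary 1.** *Let $\eta,c>0$ be constant, and let Assumptions 1 and 3(a) hold. For every $K$ and $\theta_0$, the curve $r_t$ converges to the unique positive root $r_\infty$ of $2r\mu_c(r)=\eta g_c(r)$.*

*Proof.* By Theorem 3(i), $r_t$ has a limit $r_\infty$. By (2), each $m_i$ tends to $\eta h_c(r_\infty)/(2d)$, so $r_\infty=\eta h_c(r_\infty)/2>0$. The root is unique because $h_c(r)/r$ is strictly decreasing, by Lemma 1. ∎

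## 5 When does the approximation break down?

We now show that each feature of the risk bound in Theorem 1 is needed. The proofs are in Appendix C. First, no process independent of the samples achieves a better rate. This applies in particular to $R_t$ and to an independent C-HSGD.

**Theorem 4.** *Let $K=I_d$ and $\epsilon\sim N(0,1)$. Let $\eta,c>0$ be constant, and let $2\mathcal R(\theta_0)=r_\infty$. There is $C=C(\eta,c)$ such that for every integer $T\ge1$, every $u\ge3$ with $u+\log T\le d/C$, and every sequence $(Y_k)$ independent of the samples,*
$$\mathbb P\Big(\max_{k\le Td}|\mathcal R(\theta_k)-Y_k|\ge\frac1C\sqrt{\frac{u+\log T}d}\Big)\ge e^{-u}.$$

Second, oscillating schedules can amplify fluctuations exponentially.

**Theorem 5.** *There are a Gaussian noise law, a periodic schedule $(\eta,c)$ taking two values, an initial risk, and a constant $C$ such that, for $K=I_d$ and infinitely many $d$,*
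$$\mathbb P\Big(\sup_{t\le C\log d}|\mathcal R(\theta_{\lfloor td\rfloor})-R_t|\ge1/C\Big)\ge\tfrac12 .$$

In this example Assumption 3(a) holds and $V=O(\log d)$. Hence $e^{CV}$ cannot be replaced by $e^{o(V)}$.

Third, the bound can fail when the noise puts no mass inside the clipping window.

**Theorem 6.** *Let $\epsilon$ be uniform on $\{\pm3\}$, $\eta=c=1$ and $\theta_0=\theta^*$. For integer $d$, let $K=\operatorname{diag}(1,d^{-2},\dots,d^{-2})$ have trace $d$. Then, with $n=\lfloor d^{7/4}\rfloor$, the variable $2d^{1/4}\mathcal R(\theta_n)$ converges in law to $Z^2$ as $d\to\infty$.*

Here $V=0$, yet the risk has fluctuations of order $d^{-1/4}$.

## 6 Conclusion

For clipped SGD on least squares, the deterministic prediction loses accuracy mainly through variation of the schedule. Training time itself costs only a factor $\sqrt{\log T}$. Comparisons between nondegenerate schedules of bounded variation therefore transfer from the deterministic equation to very long runs, including runs with heavy-tailed noise. Our proofs use Gaussian data and a bounded threshold. We do not treat non-Gaussian data or added privacy noise.

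## References

- T. Y. Al-Naffouri and A. H. Sayed (2003). Transient analysis of adaptive filters with error nonlinearities. *IEEE Trans. Signal Process.* 51.
- G. Ben Arous, R. Gheissari and A. Jagannath (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.
- S. Bombari, J. Luo, I. Seroussi and M. Mondelli (2025). High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
- Ph. Clément and J. A. Nohel (1981). Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.* 12.
- E. Collins-Woodfin and E. Paquette (2023). High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847.
- E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi (2023). Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.
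- M. G. Crandall and A. Majda (1980). Monotone difference approximations for scalar conservation laws. *Math. Comp.* 34.
- Z. Fan and L. Wang (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
- G. Gripenberg, S.-O. Londen and O. Staffans (1990). *Volterra Integral and Functional Equations.* Cambridge University Press.
- N. Marshall, K. L. Xiao, A. Agarwala and E. Paquette (2024). To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733.
- C. Paquette, E. Paquette, B. Adlam and J. Pennington (2022). Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.
- K. L. Xiao, N. Marshall, A. Agarwala and E. Paquette (2024). Exact risk curves of signSGD in high-dimensions: quantifying preconditioning and noise-compression effects. arXiv:2411.12135.
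- N. R. Yousef and A. H. Sayed (2001). A unified approach to the steady-state and tracking analyses of adaptive filters. *IEEE Trans. Signal Process.* 49.

## Appendix A: Proof of the main theorems

We first trap each stochastic process between two solutions of (2) whose random coefficients differ by $O(\delta)$. We then apply Theorem 3, whose proof is independent of this appendix.

### A.1 Martingale and error bounds

In this subsection, constants depend only on $\bar\eta$ and $\bar c$, except in Lemma 4(iii).

For fixed $v=\theta-\theta^*$, put $\rho=v^\top Kv$, $\ell=\langle x,v\rangle-\epsilon$, and
$$\hat c=\frac{c\sqrt d}{\max(\|x\|,\sqrt d/2)},\qquad\hat\psi=\operatorname{clip}_{\hat c}(\ell),\qquad\psi=\operatorname{clip}_c(\ell),\qquad\hat\mu(v)=\mathbb P(|\ell|\le\hat c).$$
If $\|x\|^2\ge d/4$, the C-SGD update is $v^+=v-\eta\hat\psi x/d$.

For $s\ge0$ we have $\mathbb Ee^{-s\|x\|^2}\le e^{-sd+s^2d}$. Taking $s=3/8$ gives $\mathbb P(\|x\|^2<d/4)\le e^{-d/8}$. We may therefore use the update $v\mapsto v^+$ at every step. This costs probability $Tde^{-d/8}$, which is at most $e^{-u}/4$ when $C\delta\le1$.

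Since $|\hat c-c|\le2c\,\big|\|x\|^2-d\big|/d$, we have
$$|\hat\psi|\le2c,\qquad\hat\psi^2\|x\|^2\le c^2d,\qquad\mathbb E(\hat\psi-\psi)^2\le\mathbb E(\hat c-c)^2\le8c^2/d.\tag{6}$$

**Lemma 4.** *(i) Let $0\preceq A\preceq e^2I$ commute with $K$. Put*
$$S_1=v^\top KAv,\qquad S_2=\operatorname{Tr}(KA)/d,\qquad S=S_1+S_2,\qquad X=(v^+)^\top Av^+-v^\top Av .$$
*Then for $|s|\le d$,*
$$\log\mathbb Ee^{sX}\le\frac\eta d\Big\{s\big[-2\hat\mu S_1+\eta g_c(\rho)S_2\big]+C\Big(\frac{|s|}{\sqrt d}+\frac{s^2}d\Big)S\Big\}.$$

*(ii) We have $\rho\,|\hat\mu-\mu_c(\rho)|\le C\sqrt{\rho/d}$.*

*(iii) Under Assumption 3, $|\hat\mu-\mu_c(\rho)|\le Cd^{-1/2}$ for $\rho\in J$.*

*Proof.* For fixed $\epsilon$, the function $\hat\psi$ is Lipschitz in $x$. Almost everywhere,
$$\nabla\hat\psi=\mathbf 1_{|\ell|\le\hat c}\,v+\zeta x,$$
where the scalar $\zeta$ comes from differentiating $\hat c$ and satisfies $|\zeta|\le8c/d$. Gaussian integration by parts gives
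$$\mathbb E[\hat\psi x]=\hat\mu Kv+Kw,\qquad w=\mathbb E[\zeta x],\qquad\|w\|\le8c/d,\tag{7}$$
and
$$\mathbb E[\hat\psi^2x^\top Ax]=\mathbb E[\hat\psi^2]\operatorname{Tr}(KA)+2\,\mathbb E\big[\hat\psi\,(\nabla\hat\psi)^\top KAx\big].\tag{8}$$

(i) Write $X=X_1+X_2$, where
$$X_1=-2\eta\hat\psi\,x^\top Av/d,\qquad X_2=\eta^2\hat\psi^2x^\top Ax/d^2 .$$
We have $\|KAv\|^2\le\operatorname{Tr}(KA)S_1\le dS^2$. Hence (7) gives
$$\mathbb EX_1=\frac\eta d\big[-2\hat\mu S_1+O(S/\sqrt d)\big].$$
The last term of (8) is $O(\|KAv\|+S_2)=O(\sqrt d\,S)$. By (6), $\mathbb E\hat\psi^2=g_c(\rho)+O(d^{-1/2})$. Therefore
$$\mathbb EX_2=\frac\eta d\big[\eta g_c(\rho)S_2+O(S/\sqrt d)\big].$$

Next, $|X_1|\le4c\eta|x^\top Av|/d$, and $x^\top Av$ is a centered Gaussian with variance at most $e^2S_1$. So $X_1$ is subgaussian, and
$$\log\mathbb Ee^{2s(X_1-\mathbb EX_1)}\le Cs^2\eta^2S_1/d^2 .$$
By (6), $0\le X_2\le C/d$ and $\mathbb EX_2\le C\eta^2S_2/d$. So for $|s|\le d$,
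$$\log\mathbb Ee^{2s(X_2-\mathbb EX_2)}\le Cs^2\,\mathbb EX_2^2\le Cs^2\eta^2S_2/d^2 .$$
Cauchy–Schwarz combines the two bounds.

(ii) Let $z=\langle x,v\rangle$. By (7) and $\mathbb E[\psi z]=\mu_c(\rho)\rho$,
$$(\hat\mu-\mu_c(\rho))\rho=\mathbb E[(\hat\psi-\psi)z]+O(\sqrt\rho/d).\tag{9}$$
Now apply (6) and Cauchy–Schwarz.

(iii) In case (b), the interval $J$ constructed in Appendix B.1 is bounded away from zero, so (ii) suffices.

In case (a), choose $\varsigma>0$ so that the density is Lipschitz, and hence bounded, within $2\varsigma$ of $\pm[\underline c,\bar c]$. If $\rho<1/d$, conditioning on $x$ gives
$$|\hat\mu-\mu_c(\rho)|\le C\,\mathbb E|\hat c-c|+\mathbb P(|z|>\varsigma)+\mathbb P(|\hat c-c|>\varsigma)\le Cd^{-1/2}.$$
If $\rho\ge1/d$, let $\Psi(z,c)=\mathbb E_\epsilon\operatorname{clip}_c(z-\epsilon)$. We claim that
$$|\Psi(z,\hat c)-\Psi(z,c)-\Psi(0,\hat c)+\Psi(0,c)|\le C|z|\,|\hat c-c| .$$
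When $|z|,|\hat c-c|\le\varsigma$, this follows from $\partial_z\Psi(z,c)=\mathbb P(|z-\epsilon|\le c)$ and the density bound. Otherwise the left side is at most $2\min(|z|,|\hat c-c|)\le2|z||\hat c-c|/\varsigma$.

The symmetry $x\mapsto-x$ gives $\mathbb E[z(\Psi(0,\hat c)-\Psi(0,c))]=0$. Hence
$$|\mathbb E[(\hat\psi-\psi)z]|\le C\,\mathbb E\big[z^2|\hat c-c|\big]\le C\rho\,d^{-1/2},$$
and (9) finishes the proof. ∎

For either process, let $v_t=\vartheta_t-\theta^*$, $\rho_t=v_t^\top Kv_t$ and $\hat q=\eta g_c(\rho_t)$. Set $\hat p=\hat\mu(v_t)$ for C-SGD and $\hat p=\mu_c(\rho_t)$ for C-HSGD. For a constant $\Lambda$, define
$$p^\pm=\hat p\mp\Lambda\delta,\qquad q^\pm=\hat q\pm\Lambda\delta,\qquad m^\pm=m[p^\pm,q^\pm],\qquad\Gamma^\pm_t=\int_0^t\eta p^\pm .$$
The small change in the coefficients creates a drift that absorbs the martingale fluctuations as they arise.

**Lemma 5.** *There are constants $\Lambda,C$ such that, if $C\delta\le1$, the following holds with probability at least $1-e^{-u}/2$. For both signs and $\iota\in\{0,1\}$,*
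$$\pm\Big(v_t^\top K^\iota v_t-\sum_i\lambda_i^\iota m_i^\pm(t)\Big)\le C\delta$$
*at every $t\le T$ such that $\max_{s\le t}\Gamma_s^\pm\le\Gamma^\pm_t+1$. For C-SGD, $t$ ranges over multiples of $1/d$.*

*Proof.* We may assume $\Lambda\ge1$ and $\Lambda\delta\le1$, so $p^\pm,q^\pm$ are bounded independently of $\Lambda$. Fix a sign and integers $l\ge0$ and $-1\le j\le2\bar\eta T+1$. Define
$$A_t=K^le^{-2K(j-\Gamma_t^\pm)},\qquad Y_t=v_t^\top A_tv_t-\sum_i(\omega_i^\top A_t\omega_i)\,m_i^\pm(t).$$
Then $Y_0=0$. By (2), the sum has derivative $\eta q^\pm\operatorname{Tr}(KA_t)/d$.

For C-SGD, $A=A_{t+1/d}$ is known at the grid time $t$. Stop at the first grid time $t$ with $\Gamma^\pm_{t+1/d}>j+1$. Before stopping, $\|A\|\le e^2$. Expanding the exponential over one step gives, in the notation of Lemma 4,
$$Y_{t+1/d}-Y_t=X+\frac\eta d\big[2p^\pm S_1-q^\pm S_2+O(S/d)\big].$$
Apply Lemma 4(i) with $s=\pm\delta d$, and recall that $\delta\ge d^{-1/2}$. We obtain
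$$\log\mathbb E\big[e^{\pm\delta d\,(Y_{t+1/d}-Y_t)}\mid\mathcal F_t\big]\le\eta\delta^2(C-\Lambda)S\le0$$
once $\Lambda$ is large.

For C-HSGD, stop when $\Gamma^\pm$ first exceeds $j+1$. With $A=A_t$, Itô's formula gives
$$\mathrm dY=\mp\eta\Lambda\delta(2S_1+S_2)\,\mathrm dt+\mathrm dM,\qquad \mathrm d\langle M\rangle\le C\eta S_1\,\mathrm dt/d .$$

In both cases the stopped process $e^{\pm\delta d\,Y}$ is a nonnegative supermartingale. By Ville's maximal inequality, $\pm Y\le(U+l)/(\delta d)$ up to the stopping time, except with probability $e^{-U-l}$. Take $U=u+\log(CT)\le C'\delta^2d$. The union bound over signs, $j$ and $l$ then costs at most $e^{-u}/4$.

Given an admissible $t$, let $j=\lceil\Gamma_t^\pm\rceil$ and $z=j-\Gamma^\pm_t\in[0,1)$. For this $j$, the process has not stopped before $t$. The expansion
$$K^\iota=\sum_{l\ge0}\frac{(2z)^l}{l!}K^{l+\iota}e^{-2zK}$$
has nonnegative coefficients. Summing the one-sided bounds on $Y$ therefore bounds the quantity in the lemma by
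$$\sum_{l\ge0}\frac{2^l}{l!}\,\frac{U+l+1}{\delta d}\le C\delta .\qquad∎$$

### A.2 Proof of Theorem 1

We start with an estimate for the linear system (2). Suppose that $p,\tilde p\ge1/C$, $|q|\le C$ and $|p-\tilde p|+|q-\tilde q|\le\Delta$ before time $t\le T$. Then $m=m[p,q]$ satisfies $|m_i|\le m_i(0)+C/d$. The difference $e_i=m_i[\tilde p,\tilde q]-m_i$ solves
$$e_i'=\eta\lambda_i\big(-2\tilde p\,e_i-2(\tilde p-p)m_i+(\tilde q-q)/d\big).$$
Integrating gives
$$|e_i(t)|\le C\Delta\,(m_i(0)+1/d)\min(1,\lambda_iT).$$
Therefore
$$\sum_i\lambda_i|e_i(t)|\le C\Delta,\qquad\sum_i|e_i(t)|\le C\Delta(D_0+N_T).\tag{10}$$

Now fix either process and work on the event of Lemma 5. Put $\hat m=m[\hat p,\hat q]$, $\hat r=r[\hat p,\hat q]$, and
$$T_*=T\wedge\inf\{t:|\rho_t-r_t|>\delta_1/2\}.$$
Before $T_*$ we have $\rho_t\in J$. Lemmas 2 and 4(iii) then give $|\hat p-\mu_c(\rho)|\le C\delta$ and $\hat p,p^\pm\ge1/C$. In particular, $\Gamma^\pm$ is nondecreasing on $[0,T_*]$, so Lemma 5 applies there.

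Use (10) to compare $m^\pm$ with $\hat m$. Between grid times, use $\sum_i|\hat m_i'|\le C$. For $t\le T_*$ this gives
$$|\rho_t-\hat r_t|\le C\delta,\qquad\Big|\|v_t\|^2-\sum_i\hat m_i(t)\Big|\le C\delta(D_0+N_T),\tag{11}$$
where we used $N_T\ge1$.

By (11) and Lemma 2, the hypotheses of Theorem 3(ii) hold with $\Delta=C\delta$. Hence $|\rho-r|\le Ce^{CV}\delta$ on $[0,T_*]$. The smallness condition in Theorem 1 makes this at most $\delta_1/4$. Since $\rho-r$ is right-continuous, $T_*=T$. This proves the risk bound.

The coefficients $(\hat p,\hat q)$ are now within $Ce^{CV}\delta$ of the deterministic ones. So (10) and (11) give the distance bound. A union bound over the two processes completes the proof. ∎

**Remark.** Theorem 1 also holds if the SDE or ODE uses schedules that have not been sampled on the grid, with $V$ their total variation. The Itô argument in Lemma 5 does not use the grid, so (11) holds for the SDE, and it is trivial for the ODE. Now keep the path $\rho$ fixed and replace the schedules by their sampled versions. By Lemma 2, this changes $\eta\hat p$ and $\eta\hat q$ by at most $CV/d$ in $L^1[0,T_*]$. It therefore changes $\hat m$ by at most $CV/d$ in $\ell^1$. This adds $CV/d$ to (11), and the rest of the proof is unchanged.

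### A.3 Proof of Theorem 2

Constants here depend only on $\bar\eta,\bar c$ and $\mathcal R(\theta_0)$. Keep the notation $\rho,\hat p,\hat m,\hat r$ for C-SGD, and write $\tilde\rho,\tilde p,\tilde m,\tilde r$ for C-HSGD. Work on both events of Lemma 5.

We may assume $\Lambda\delta\bar\eta T\le1$, so every time is admissible in that lemma. By (2), $\hat r\le CT$ and
$$\sum_i|m_i^\pm-\hat m_i|\le e^2\int_0^T\eta\Lambda\delta(2\hat r+1)\le CT^2\delta .$$
Thus both quantities in (11) are at most $CT^2\delta$. The same holds for C-HSGD.

Let $a=2\eta\tilde p$ and $b=\eta^2(g_c(\rho)-g_c(\tilde\rho))$. The differences $e_i=\hat m_i-\tilde m_i$ satisfy
$$e_i'=-a\lambda_ie_i+\lambda_ib/d-2\eta(\hat p-\tilde p)\lambda_i\hat m_i.\tag{12}$$
By (3), $r\mapsto r\mu_c(r)$ is 1-Lipschitz. Together with Lemma 4(ii), this gives
$$|\hat p-\tilde p|\,\hat r\le|\hat r-\rho|+C\sqrt{\rho/d}+2|\rho-\tilde\rho|.\tag{13}$$
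Hence $\rho-\tilde\rho=y+E$, where $y=\mathcal K_ab$ and
$$|E(t)|\le B(t):=CT^3\delta+4\bar\eta\int_0^t|\rho-\tilde\rho| .$$

By identity (14) below, $g_c'\le1$ for every noise law. So $b\operatorname{sgn}(y+E)\le\bar\eta^2|y+E|$, and $b=0$ when $y+E=0$.

With $y_j$ as in (5), let $M=\max(B,|y|,\max_j|y_j|)$. Almost everywhere, $M'$ equals the derivative of a term attaining the maximum. There are three cases.

- If $M=B$, then $B'\le8\bar\eta M$.
- If $M=|y_j|$, then $|y_j|'\le0$.
- If $M=|y|$, then $y+E$ and the bracket in (5) each vanish or have the sign of $y$. As $\beta\ge1$, we get $|y|'\le2\bar\eta^2M$.

Thus $|\rho-\tilde\rho|\le2M\le CT^3e^{CT}\delta$, which gives the risk bound.

Minkowski's inequality gives $|\sqrt{g_c(r)}-\sqrt{g_c(r')}|\le|\sqrt r-\sqrt{r'}|$. Since $g_c(0)\le\sigma_*^2$, it follows that
$$|b|\le\eta^2|\rho-\tilde\rho|\Big(1+\frac{2\sigma_*}{\sqrt\rho+\sqrt{\tilde\rho}}\Big).$$
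By (12), $\sum_i|e_i|\le\int_0^T(|b|+2\eta|\hat p-\tilde p|\hat r)$. Combining this with (13) proves the distance bound. ∎

## Appendix B: Proof of the stability results

### B.1 Proof of Lemma 2

For $r>0$, let $f_r$ be the density of $\ell$. The functions $\mu,g$ are smooth on $\{r,c>0\}$. Direct differentiation and the heat equation for $f_r$ give
$$\partial_c\mu=f_r(c)+f_r(-c),\qquad\partial_cg=2c(1-\mu),\qquad\partial_rg=\mu-c\,\partial_c\mu.\tag{14}$$
Let $J_0=[0,\infty)$ in case (a), and $J_0=[\underline R,\infty)$ in case (b).

*Lipschitz bounds.* In case (b), smoothness gives these on compact subsets of $J_0$.

In case (a), take $\varsigma$ as in Lemma 4. The noise within $\varsigma$ of $\mp c$ contributes a bounded amount to $f_r(\pm c)$. The rest contributes at most $\sup_r(2\pi r)^{-1/2}e^{-\varsigma^2/2r}$. So the derivatives in (14) are bounded.

The function $\phi(z)=\mathbb P(|z-\epsilon|\le c)$ is bounded and has a Lipschitz derivative on $[-\varsigma,\varsigma]$. Hence $|\phi(z)-\phi(0)-\phi'(0)z|\le Cz^2$ for all $z$. By (3),
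$$|\partial_r\mu|=\frac1{2r}\big|\mathbb E[(Z^2-1)\phi(\sqrt rZ)]\big|\le C .$$
Both functions are continuous at $r=0$, since there is no atom at $\pm c$. These bounds also show that the deterministic equation is well posed.

*Lower bounds.* In case (a),
$$\mu_c(r)\ge\mathbb P(|\epsilon|\le\underline c)\,\mathbb P(0\le\sqrt rZ\le\underline c).$$
In case (b), choose $L$ with $\mathbb P(|\epsilon|\le L)\ge\frac12$. Then
$$\mu_c(r)\ge\underline c\,(2\pi r)^{-1/2}e^{-(L+\underline c)^2/2r}.$$
In both cases, $\mu_c(r)\ge1/(C\sqrt{1+r})$ on $J_0$. By (4),
$$\sup_{t\le T}r_t\le r_0+C\sqrt{1+\sup_{t\le T}r_t},$$
so $r_t\le\bar r$ for a constant $\bar r$.

Take $J=J_0\cap[0,\bar r+1]$. Take $\delta_0=1$ in case (a), and $\delta_0=\min(1,\underline R)$ in case (b). On $J\times[\underline c,\bar c]$, the function $g$ is continuous and positive. This proves parts 1 and 2.

*Part 3.* By Lemma 1, $h-rh'$ is positive and jointly continuous for $r>0$. In case (a), it is at least $1/C-Cr$ near $r=0$. It is therefore bounded below by a positive constant on $(J\setminus\{0\})\times[\underline c,\bar c]$. Since $|h'|\le C$ there, a small $\kappa$ works. ∎

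### B.2 Proof of Lemma 3

The Laplace transform of $\varphi$ is $\Phi(z)=d^{-1}\sum_i\lambda_i^2/(z+\lambda_i)$. It satisfies $\Phi(0)=1$ and is strictly decreasing between its poles. Its zeros $-\gamma_j$ are therefore simple and negative, with one between each pair of consecutive distinct poles. Partial fractions give
$$\frac1{z\Phi(z)}=\beta+\frac1z+\sum_j\frac{\beta_j}{z+\gamma_j},\qquad\beta=\frac d{\operatorname{Tr}K^2}\ge1,\qquad\beta_j=\frac{-1}{\gamma_j\Phi'(-\gamma_j)}>0 .$$
For $a\equiv1$, this is (5) after a Laplace transform. A time change gives (5) when $\inf a>0$. The general case follows by applying this to $a+1/n$ and letting $n\to\infty$.

If $b=a(\alpha y+f)$, then (5) is a linear system with bounded coefficients, nonnegative off-diagonal entries and nonnegative forcing. Its solution from zero is nonnegative. ∎

### B.3 Proof of Theorem 3

Write $H_t(r)=\eta(t)h_{c(t)}(r)/2$, $H(t)=H_t(r_t)$, $p=\mu_c(r_t)$ and $a=2\eta p$. Then
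$$m_i'=a\lambda_i(H/d-m_i),\qquad r=F+\mathcal A_aH .$$

**(i)** Let $y=\kappa+\mathcal A_aH$, so that $\kappa\le y\le r+\kappa$. Add $\kappa$ also to the auxiliary variables in (5), so that $y_j\ge\kappa$.

Put $\alpha=\partial_rH_t(r_t)$, with $\alpha=0$ when $r_t=0$. Lemma 2 gives $|\alpha|\le C$ and $\alpha y\le H$. As measures in time,
$$\mathrm dH=\alpha\,\mathrm dy+\mathrm dQ,$$
where $\mathrm dQ$ consists of $\alpha\,\mathrm dF$ and the jumps caused by the schedules. Since $F$ is nonnegative and decreases from $r_0$, we have $\int|\mathrm dQ|\le C(1+V)$.

Define
$$G=\frac{H+\kappa}y,\qquad z_j=1-\frac{y_j}y<1,\qquad\beta z=G-1-\sum_j\beta_jz_j .$$
Then (5) gives $y'=ayz$, and
$$z_j'=a\big[-\gamma_jz_j+(1-z_j)z\big],$$
$$\beta\,\mathrm dz=a\Big[(\alpha-G)z-\sum_j\beta_j(1-z_j)z+\sum_j\beta_j\gamma_jz_j\Big]\mathrm dt+\frac{\mathrm dQ}y .$$

Let $\mathcal L=\beta|z|+\sum_j\beta_j|z_j|$. Taking absolute values in the two equations gives
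$$|z_j|'\le a\big[-\gamma_j|z_j|+(1-z_j)|z|\big],$$
$$\beta\,\mathrm d|z|\le a\Big[(\alpha-G)|z|-\sum_j\beta_j(1-z_j)|z|+\sum_j\beta_j\gamma_j|z_j|\Big]\mathrm dt+\frac{|\mathrm dQ|}y .$$
The sums over $j$ cancel in $\mathrm d\mathcal L$. Since $\alpha-G\le-\kappa/y$, we are left with
$$\mathrm d\mathcal L\le-\frac{\kappa|y'|}{y^2}\,\mathrm dt+\frac{|\mathrm dQ|}\kappa .$$
Now $\mathcal L\ge0$, $\mathcal L(0)=H(0)/\kappa$ and $y\le C$. It follows that $\int_0^T|y'|\le C(1+V)$, and hence $\int|\mathrm dH|\le C(1+V)$.

Finally, write $m_i=m_i(0)e^{-\lambda_i\int a}+n_i/d$, where $n_i'=a\lambda_i(H-n_i)$ and $n_i(0)=0$. Then $\mathrm d|H-n_i|\le-|n_i'|\,\mathrm dt+|\mathrm dH|$. So $\int|n_i'|\le H(0)+\int|\mathrm dH|$. Summing with weights $\lambda_i$ gives
$$W(T)\le r_0+H(0)+\int|\mathrm dH|\le C(1+V).$$

**(ii)** Let $\hat m=m[\hat p,\hat q]$, $\hat a=2\eta\hat p$, $\hat H=\hat q/(2\hat p)$ and $e=\hat r-r$. For small $\delta_1$, Lemma 2 gives $\hat r\in J$, $\hat p\ge1/C$ and $\hat H=H_t(\hat r)+O(\Delta)$.

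The differences $e_i=\hat m_i-m_i$ satisfy the exact identity
$$e_i'=\hat a\lambda_i\big((\hat H-H)/d-e_i\big)+(\hat p/p-1)\,m_i' .$$
Therefore
$$e=\mathcal A_{\hat a}(\hat H-H)+E,\qquad|E(t)|\le C\int_0^t(\Delta+|e|)\,\mathrm dW .$$

Now let $\alpha(t)$ be the slope of $H_t$ between $r_t$ and $\hat r_t$, or zero if these coincide. Then $y=e-E$ solves
$$y=\mathcal A_{\hat a}(\alpha y+f),\qquad|f|\le C(\Delta+|E|).$$

We compare $y$ with the barrier $\bar y=\mathcal A_{\hat a}(\hat H+\kappa)$. By (4), $0\le\bar y\le\hat r+\kappa\le C$. The barrier solves the same equation with forcing $\bar f=\hat H+\kappa-\alpha\bar y$.

If $\alpha\le0$, then $\bar f\ge\kappa$. If $\alpha>0$, write $\alpha=\partial_rH_t(\xi)$ for some $\xi$ strictly between $r_t$ and $\hat r_t$. Part 3 of Lemma 2 gives
$$\alpha\bar y\le\alpha(\xi+\kappa)+C\delta_1\le H_t(\xi)+C\delta_1\le\hat H+C'\delta_1 .$$
So $\bar f\ge\kappa/2$ in both cases, once $\delta_1$ is small.

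Fix $t<T_*$ and let $M=(2/\kappa)\sup_{s\le t}|f(s)|$. Lemma 3, applied to $M\bar y\pm y$, gives $|y(t)|\le M\bar y(t)$. Hence
$$\Delta+|e(t)|\le C\Delta+C\int_0^t(\Delta+|e|)\,\mathrm dW .$$
Grönwall's inequality and part (i) give $|e|\le C\Delta e^{CW(T)}\le C'e^{C'V}\Delta$. The bound extends to $T_*$ by continuity. ∎

## Appendix C: Proof of the lower bounds

In this appendix, $v_k=\theta_k-\theta^*$ and $\rho_k=2\mathcal R(\theta_k)$ are indexed by steps.

Suppose first that $K=I_d$. By rotation invariance, the triples
$$(Z,\chi,\epsilon)=\big(\langle x_{k+1},v_k/\|v_k\|\rangle,\ \|x_{k+1}\|^2/d,\ \epsilon_{k+1}\big)$$
are i.i.d. in $k$. We have $\rho_{k+1}=\rho_k+\Xi_k(\rho_k)/d$, where
$$\Xi(r)=-2\eta\sqrt rZ\psi+\eta^2\chi\psi^2,\qquad\psi=\operatorname{clip}_{c/\sqrt\chi}(\sqrt rZ-\epsilon).$$
The deterministic equation is $r'=f(r):=-2\eta r\mu_c(r)+\eta^2g_c(r)$.

Fix $\eta,c>0$ and a nondegenerate Gaussian noise. For large $d$, three facts hold uniformly for $r$ in compact subsets of $(0,\infty)$.

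**(F1)** $|\Xi|+|\partial_r\Xi|\le L:=C(1+Z^2+\epsilon^2+\chi)$, and $L$ is subexponential uniformly in $d$. This follows from $|\psi|\le|\sqrt rZ-\epsilon|$ and $\chi\psi^2\le c^2$.

**(F2)** $\operatorname{Var}\Xi(r)\ge1/C$. Indeed, as $d\to\infty$, $\Xi(r)$ converges in $L^2$, uniformly in $r$, to its value at $\chi=1$. That limit is unbounded, so its variance is positive. The variance is also continuous in $r$.

**(F3)** $\mathbb E\Xi(r)=f(r)+O(1/d)$. To see this, average over $\epsilon$ and expand in $\chi$ around $1$. The noise has a bounded density, so the first derivative is $O(1+Z^2)$ and the remainder is $O((1+Z^2)(\chi-1)^2)$. Then use $\mathbb E[\chi-1\mid Z]=(Z^2-1)/d$ and $\mathbb E[(\chi-1)^2\mid Z]\le C(1+Z^4)/d$.

### C.1 Proof of Theorem 4

Condition on $(Y_k)$ and put $y_k=2Y_k$. Suppose some $y_k$ with $k\le Td$ lies outside $[r_\infty/2,2r_\infty]$. Since $r_t\equiv r_\infty$, Theorem 1 with $u=1$ then gives an error of constant order with probability at least $1-e^{-1}$. So assume that all $y_k$ lie in this interval.

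Let $N=\lfloor(u+\log T)/2\rfloor$, and divide the steps into $T$ blocks of length $d$. By (F1) and Bernstein's inequality, there is $C_1$ such that $\sum L_k\le C_1d$ on a given block, except with probability $e^{-d/C}$.

Suppose this holds on block $j$. Suppose also that $|\rho_k-y_k|\le\Delta\le r_\infty/4$ throughout the block, including both endpoints. Then
$$\Big|\sum_{k=jd}^{(j+1)d-1}\Xi_k(y_k)-d\,(y_{(j+1)d}-y_{jd})\Big|\le(2+C_1)\,d\Delta.\tag{15}$$
The left side is $|\Sigma+b|$, where $\Sigma$ is a sum of independent centered variables and $b$ is deterministic. Changing both signs if necessary, assume $b\ge0$.

Split the block into $N$ nearly equal parts. By (F1), (F2) and the Berry–Esseen theorem, there is $c_1>0$ such that each part of $\Sigma$ exceeds $c_1\sqrt{d/N}$ with probability at least $1/3$. Hence the event
$$\Big\{\Sigma>c_1\sqrt{dN},\ \sum L_k\le C_1d\Big\}$$
has probability at least $3^{-N}-e^{-d/C}\ge4^{-N}$. On this event, (15) fails for $\Delta=c_1\sqrt{N/d}/(2+C_1)$.

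These events are independent across blocks. For $u\ge3$, at least one occurs with probability at least
$$\tfrac12\min(1,T4^{-N})\ge\tfrac12e^{-0.7u}\ge e^{-u}.\qquad∎$$

### C.2 Proof of Theorem 5

We first construct an unstable periodic solution. For $\epsilon\sim N(0,\sigma^2)$, we have $\mu_c(r)=\operatorname{erf}\big(c/\sqrt{2(r+\sigma^2)}\big)$. Together with (14), this gives two limits in $C^1$ on compact subsets of $(0,\infty)$.

- If $\eta_1^2-2\eta_1=\frac12$, $c_1\to\infty$ and $\sigma\to0$, then $f_1(r)\to r/2$.
- If $\eta_2=1/c_2$, $c_2\to0$ and $\sigma\to0$, then $f_2(r)\to1-\sqrt{8r/\pi}$.

The sum of the limits is a quadratic in $\sqrt r$ with discriminant $8/\pi-2>0$. Its larger root is a zero with positive derivative. We can therefore fix $\sigma,c_1,c_2\in(0,\infty)$ so that $f_1+f_2$ also has such a zero.

Alternate between the two settings on time intervals of length $1/M$. Near this zero, the period map is $\mathrm{id}+(f_1+f_2)/M+O(M^{-2})$ in $C^1$. For a large fixed integer $M$, it has a fixed point with derivative greater than one. This gives a positive periodic solution $r_t$ along which $\alpha_t=\partial_rf(r_t)$ has positive mean $\bar\alpha$. Start C-SGD with $\rho_0=r_0$, and let $d$ be a multiple of $M$.

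We now show that C-SGD escapes from this solution. Define
$$X_k=\sqrt d\,(\rho_k-r_{k/d})\exp\Big(-\int_0^{k/d}(\alpha_s-\bar\alpha)\,\mathrm ds\Big).$$
The exponential factor is periodic, so it is bounded above and below. Let $\tau$ be the first $k$ with $|X_k|>\delta_2\sqrt d$, for a small constant $\delta_2$.

For $k<\tau$, facts (F1)–(F3) give the conditional moments of $\xi=X_{k+1}-X_k$:
$$d\,\mathbb E\xi=\bar\alpha X_k+O(\delta_2|X_k|+d^{-1/2}),\qquad0<s_-\le d\,\mathbb E\xi^2\le s_+,\qquad\mathbb E|\xi|^3\le Cd^{-3/2}.$$
Let $\phi(x)=\log(A+x^2)$ with $A=2s_+/\bar\alpha$. For small $\delta_2$ and large $d$, Taylor's theorem gives
$$d\,\mathbb E[\phi(X_{k+1})-\phi(X_k)\mid\mathcal F_k]\ge\frac{\bar\alpha X_k^2}{2(A+X_k^2)}+\frac{s_-A}{(A+X_k^2)^2}-\frac C{\sqrt d}\ge\frac1{C'}.$$
Clipped steps have bounded length, so $\phi(X_{k\wedge\tau})\le C\log d$. Optional stopping yields $\mathbb E\tau\le Cd\log d$. Markov's inequality finishes the proof. ∎

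### C.3 Proof of Theorem 6

Consider the centered random walk $w_k=d^{-1}\sum_{j\le k}\operatorname{sgn}(\epsilon_j)\,\hat c_jx_j$. Since $\hat c\le2$ and $\operatorname{Tr}K^2\le1+1/d$, we have $\mathbb E\,w_n^\top Kw_n\le8d^{-1/4}$. By Doob's inequality, $\max_{k\le n}w_k^\top Kw_k\le d^{-1/8}$ with probability tending to one.

Gaussian tail bounds and a union bound then show that, with probability tending to one,
$$|\langle x_{k+1},w_k\rangle|\le1\quad\text{and}\quad\|x_{k+1}\|\ge\sqrt d/2\qquad\text{for all }k<n .$$
On this event, every residual has sign $-\operatorname{sgn}(\epsilon_{k+1})$ and magnitude at least $2\ge\hat c$. By induction, $v_k=w_k$ for all $k\le n$.

By (6) and Lyapunov's central limit theorem, $d^{1/8}$ times the first coordinate of $w_n$ converges in law to $Z$. The other coordinates contribute at most $4d^{-5/4}$ to $\mathbb E\,w_n^\top Kw_n$. Hence $d^{1/4}\rho_n$ converges in law to $Z^2$. ∎
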